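# Leading a Bounded-Memory Teammate in Joint Action Settings: Tight Approximation Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ad hoc agent that cannot communicate with its teammate can still lead it to a better joint action. When the teammate best responds to the last $m$ actions it observed, minimizing the cost of doing so is known to be NP-hard. This paper studies how well the minimal cost, OPT, can be approximated. We consider two agents with an $x\times y$ joint payoff matrix scaled to $[0,1]$, where the teammate's memory initially holds $m$ copies of one action. We give a polynomial time algorithm whose cost is at most $2\,\mathrm{OPT}+\min\{x,y\}$ and never exceeds $m/2+1$. We then show that the factor 2 is optimal: any smaller constant is PSPACE-hard to achieve, even with additive error $\mathrm{poly}(x,y)\,m^{1-\varepsilon}$, and remains NP-hard for payoffs of logarithmic precision. The additive term is also necessary. For payoffs written in binary, even when an exponential factor is permitted, additive error $m/2+1-\varepsilon$ is PSPACE-hard to achieve, and additive error $\min\{x,y\}/3-1$ is NP-hard.

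**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork, best response, bounded memory, approximation

## 1. INTRODUCTION

An agent that joins an existing team often has no way to reprogram its teammates or send them instructions. If they adapt to what they observe, it can influence them through its own actions. This influence has a price, since the team performs poorly while its members adapt. The designer of the new agent would like to keep that price low without spending exponential time on planning.

Stone, Kaminka and Rosenschein [10] modeled this situation as a repeated game with joint payoffs. An ad hoc agent $A$, with $x$ actions, leads a teammate $B$, with $y$ actions, that best responds to the last $m$ actions of $A$. They solved the case $m=1$ in polynomial time. Agmon and Stone [1] gave a graphical algorithm that takes time exponential in $m$, and their Theorem 1 shows that optimal leading is NP-hard when $m$ is part of the input. That theorem concerns exact optimization, and leaves open how close an efficient agent can come to the minimal cost, OPT.

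We address this question in the setting of that theorem: there are two agents, and $B$'s memory is initialized to $m$ copies of one action. Payoffs are scaled to $[0,1]$, and an $(\alpha,\beta)$-approximation guarantees cost at most $\alpha\,\mathrm{OPT}+\beta$. Our results are as follows, for all constants $0<\varepsilon<1$ and $c\ge1$.

| $\alpha$ | $\beta$ | Complexity | Theorem |
|---|---|---|---|
| $2$ | $\min\{x,y\}$ | polynomial | 4 |
| $0$ | $m/2+1$ | polynomial | 4 |
| $2-\varepsilon$ | $(xy)^c\,m^{1-\varepsilon}$ | PSPACE-hard | 6 |
| $2^{(x+y+m)^c}$ | $m/2+1-\varepsilon$ | PSPACE-hard | 9 |
| $2^{(x+y+m)^c}$ | $\min\{x,y\}/3-1$ | NP-hard | 10 |

The hardness results hold with $m$ in unary, payoffs in binary, and a unique optimal joint action. The third row remains NP-hard when the payoffs have a polynomially bounded common denominator.

Unless P = PSPACE, then, the best asymptotic factor achievable in polynomial time is exactly 2, and the guarantee $m/2+1$ cannot be lowered by any positive constant. Unless P = NP, the additive term $\min\{x,y\}$ is optimal up to a constant factor.

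## 2. PROBLEM DESCRIPTION

The team has a payoff matrix $M$ with rational entries in $[0,1]$. Rows are actions of $A$, and we call the actions of $B$ *columns*. The cost of a joint action is $C(a,b)=M^*-M(a,b)$, where $M^*$ is the largest payoff. Let $\varphi(a)=\min_b C(a,b)$. An action $a$ is a *goal* if $\varphi(a)=0$.

Let $a_t$ be the action of $A$ at step $t\ge1$, and let $a_t=a_0$ for $t\le0$. At step $t$, agent $B$ remembers the *window* $W_t=(a_{t-m},\dots,a_{t-1})$. It plays a column $b_t$ that minimizes the *loss*
$$L_t(b)=\sum_{s=t-m}^{t-1}C(a_s,b).$$
Ties are broken by a fixed deterministic rule. Unless stated otherwise, our results hold for every such rule.

**Definition.** A *leading sequence* is a sequence $a_1,\dots,a_T$ such that $W_{T+1}$ consists of $m$ copies of one goal. Its cost is $\sum_{t=1}^T C(a_t,b_t)$, and OPT is the minimal cost of a leading sequence.

After a leading sequence, $A$ can repeat the goal forever at zero cost.

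**Definition.** An *$(\alpha,\beta)$-approximation* receives $M$, $a_0$ and $m$ (in unary), and returns a number $E$ with $\mathrm{OPT}\le E\le\alpha\,\mathrm{OPT}+\beta$.

Our algorithm also returns a leading sequence of cost at most $E$. Our hardness results apply already to computing the number $E$.

Three quantities are used throughout the paper:
$$\Phi_t=L_t(b_t),\qquad \mathrm{in}_t=C(a_t,b_t),\qquad \mathrm{out}_t=C(a_{t-m},b_t).$$
The team pays $\mathrm{in}_t$. The term $\mathrm{out}_t$ evaluates the action that $B$ is about to forget.

**Lemma 1.** *We have $\Phi_{t+1}\le L_{t+1}(b_t)=\Phi_t+\mathrm{in}_t-\mathrm{out}_t$. Hence the cost of steps $s,\dots,t-1$ is at least $\Phi_t-\Phi_s$, and*
$$\sum_{t=1}^T\mathrm{out}_t\le\Phi_1+\sum_{t=1}^T\mathrm{in}_t.$$

*Proof.* Step $t$ replaces $a_{t-m}$ by $a_t$ in the window, and $\Phi_{t+1}$ is the minimum of $L_{t+1}$. The other claims follow by summation, since all these quantities are nonnegative. □

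A *thread* is a residue class of steps modulo $m$. Every window has one entry from each thread, and a step changes only the entry of its own thread. A *round* consists of steps $km+1,\dots,km+m$ for some $k\ge0$.

## 3. LEADING WITHIN A FACTOR OF TWO

In this section we replace the exponentially large graph of windows by a graph with $x+y$ vertices.

### 3.1 Graphical Representation

Let $G$ be the complete undirected bipartite graph on the actions of $A$ and of $B$, where edge $\{a,b\}$ has length $C(a,b)$. Let $d$ be the distance from $a_0$ to the nearest goal.

**Lemma 2.** $m\,(d-\varphi(a_0))\le2\,\mathrm{OPT}$.

*Proof.* Take an optimal sequence. For $1\le j\le m$, thread $j$ traces the walk $a_0,b_j,a_j,b_{j+m},a_{j+m},\dots$ in $G$, which ends at a goal. Step $t$ contributes $\mathrm{out}_t+\mathrm{in}_t$ to the length of its walk. By Lemma 1,
$$md\le\sum_t(\mathrm{in}_t+\mathrm{out}_t)\le2\,\mathrm{OPT}+\Phi_1.$$
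Finally, $\Phi_1=m\varphi(a_0)$. □

Conversely, $A$ can follow a path in $G$ by playing each of its rows for a whole round. Agent $B$ need not use the columns on that path, but they still bound the cost.

**Lemma 3.** *Suppose the window consists of $m$ copies of $a$, and $A$ plays $a'$ for $m$ steps. For every column $b$, these steps cost at most*
$$1+(m-1)\big(C(a,b)+C(a',b)-\varphi(a)\big).$$
*If $a'$ is a goal, they also cost at most $m/2+1$.*

*Proof.* For $0\le k\le m$, consider $B$'s response after $k$ of these steps. Let $p_k$ and $c_k$ be its costs against $a$ and $a'$. Its loss is $F_k=(m-k)p_k+kc_k$, and the team pays $\sum_{k=0}^{m-1}c_k$.

Evaluating this response on the preceding window gives $F_{k-1}\le F_k+p_k-c_k$ for $k\ge1$. Therefore
$$mc_k=F_k+(m-k)(c_k-p_k)\le(m-k+1)F_k-(m-k)F_{k-1}.$$
We sum over $1\le k\le m-1$, and use $F_k\le(m-k)C(a,b)+kC(a',b)$ and $F_0=m\varphi(a)$:
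$$m\sum_{k=1}^{m-1}c_k\le2\sum_{k=1}^{m-1}F_k-(m-1)F_0\le m(m-1)\big(C(a,b)+C(a',b)-\varphi(a)\big).$$
Together with $c_0\le1$, this proves the first bound.

Now let $a'$ be a goal, so that $c_m=0$. For $0\le k<m$, put $\Delta_k=c_k-c_{k+1}$ and $P_k=p_{k+1}-p_k$. Optimality of two consecutive responses gives
$$k\Delta_k\le(m-k)P_k,\qquad(m-k-1)P_k\le(k+1)\Delta_k.$$
Eliminating $P_k$ yields $m\Delta_k\ge0$. The first inequality and $4k(m-k)\le m^2$ then give
$$\Delta_k+P_k\ge\frac{m}{m-k}\Delta_k\ge\frac{4k}{m}\Delta_k.$$
Both $\sum_k\Delta_k$ and $\sum_kP_k$ are at most 1, so
$$\sum_{k=0}^{m-1}c_k=\sum_{k=0}^{m-1}(k+1)\Delta_k\le1+\frac m4\sum_{k=0}^{m-1}(\Delta_k+P_k)\le1+\frac m2.\qquad\square$$

### 3.2 The Approximation Algorithm

**Algorithm 1** LeadByRounds$(M,a_0,m)$

1. Find a simple shortest path $a_0=a^0,b^1,a^1,\dots,b^\ell,a^\ell$ in $G$ to a nearest goal.
2. Set $E=\ell+(m-1)(d-\varphi(a_0))$.
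3. If $E\le m/2+1$, return $E$ and the plan "play each of $a^1,\dots,a^\ell$ for $m$ steps."
4. Otherwise, return $m/2+1$ and the plan "play $a^\ell$ for $m$ steps."

**Theorem 4.** *Algorithm 1 uses $O(xy+(x+y)\log(x+y))$ arithmetic operations. It returns a leading sequence and an upper bound on its cost, and this bound is at most*
$$\min\big\{2\,\mathrm{OPT}+\min\{x,y\},\ m/2+1\big\}.$$

*Proof.* The running time is that of Dijkstra's algorithm with Fibonacci heaps. Apply Lemma 3 to each triple $a^{i-1},b^i,a^i$, and drop the terms $-\varphi(a^{i-1})$ for $i>1$. This shows that the first plan costs at most $E$. The path is simple, so $\ell\le\min\{x,y\}$, and Lemma 2 gives $E\le2\,\mathrm{OPT}+\min\{x,y\}$. The second plan costs at most $m/2+1$ by Lemma 3. □

## 4. LEADING WITH A FACTOR BELOW TWO

We now show that the factor 2 cannot be improved. In our construction the team pays about $m$ to raise $\Phi_t$ to about $m$, and it needs this value again just before reaching the goal. In between, it passes through many copies of a hard puzzle. Solving the puzzle preserves $\Phi_t$ almost for free. If there is no solution, $\Phi_t$ must drop, and the team pays a second time.

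### 4.1 Reconfiguration and Layered Games

A *reconfiguration instance* has variables $1,\dots,K$ over an alphabet $\Sigma$ of size $q$, constraints given by tables, two distinct solutions $u,v$, and an integer $h\ge1$. Let $N(i)$ be the set of other variables that share a constraint with $i$. Both $q$ and $|N(i)|$ are bounded by absolute constants.

A *move* changes one variable of a solution and yields another solution. The instance is *positive* if at most $h$ moves lead from $u$ to $v$, and *negative* if no sequence of moves does. By adding unconstrained variables on which $u$ and $v$ agree, we assume that $K\ge4$ is even.

**Lemma 5.** *Distinguishing positive from negative instances is PSPACE-hard. It is NP-hard when $h=2K$.*

*Proof.* Wrochna [13, Theorem 3 of the arXiv version] proved that there is a fixed digraph $H$ for which the following is PSPACE-complete: given two walks in $H$ of equal length, can one be turned into the other by changing one vertex at a time, always keeping a walk? Taking positions as variables and $h=q^K$ proves the first claim.

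For the second, 3SAT is NP-hard when each variable occurs in at most four clauses [12]. Given such a formula with $n$ clauses, let $\Sigma=\{0,1,2\}$, and read nonzero values as true. Add variables $w_1,\dots,w_{n+1}$. For each $j\le n$, require that $w_jw_{j+1}\in\{00,10,11,12,22\}$, and that clause $j$ holds if $w_j=1$. In $u$ all variables are 0. In $v$ all $w_j$ are 2 and the other variables are 0.

If the formula is satisfiable, write a satisfying assignment and set $w_1,\dots,w_{n+1}$ to 1 in this order. Then set them to 2 in reverse order, and erase the assignment. This takes at most $2K$ moves.

Conversely, consider the first move that makes $w_{n+1}$ nonzero. Just before it no $w_j$ equals 2, and just after it no $w_j$ equals 0. Thus $w_1=\dots=w_n=1$, and the formula is satisfied. □

All our reductions produce *layered games*. Each action of $A$ has a *stage* in $\{0,\dots,R+1\}$. Stage 0 contains only $a_0$, and stage $R+1$ contains only an action $a^*$. Each column has a *level* in $\{0,\dots,R\}$, and some columns are called *doors*.

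A column *allows* certain actions and *forbids* all others. A column of level $r$ allows only actions of stage $r$, except that a door may also allow actions of stage $r+1$. There is one door of level $R$, and the only zero cost is that of $a^*$ against this door. We specify costs in $[0,1]$, and take $M=1-C$.

When analyzing a leading sequence in a layered game, we append one more step $a^*$. This step is free, and ensures that the door of level $R$ is played.

### 4.2 PSPACE-Hardness of Improving the Factor

**Theorem 6.** *For all constants $0<\varepsilon<1$ and $c\ge1$, computing a $(2-\varepsilon,\ (xy)^cm^{1-\varepsilon})$-approximation is PSPACE-hard, even with a unique optimal joint action. It remains NP-hard when the payoffs have a common denominator polynomial in $x+y+m$.*

*Proof.* Take a reconfiguration instance. Fix $\eta\le\varepsilon/8$ with $1/\eta$ an integer. Let $m=Kg$, where the integer $g$ is chosen at the end, and put
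$$\kappa=\frac K{K-1},\quad\Gamma=\frac{2K}\eta,\quad\Lambda=\frac{2(q+3)\Gamma}\eta,\quad R=\frac{2\Lambda}\eta,\quad\delta=\frac1{4mR(h+3)}.$$
We use costs in $[0,\Lambda]$, and divide them by $\Lambda$ at the end.

For $1\le r\le R$, the actions of stage $r$ are the *tokens* $(r,i,\sigma,p)$, with *slot* $1\le i\le K$, *symbol* $\sigma\in\Sigma$ and *phase* $p\in\{0,1\}$. Let
$$U_r=\{(r,i,u_i,0):1\le i\le K\},\qquad V_r=\{(r,i,v_i,0):1\le i\le K\},$$
and let $V_0=\{a_0\}$ and $U_{R+1}=\{a^*\}$. Agent $B$ has the following columns.

- The *entrance* is a door of level 0. It allows $a_0$ at cost $\delta$, and $U_1$ at cost $1+3\delta$.
- The *exit* is the door of level $R$. It allows $V_R$ at cost 1, and $a^*$ at cost 0.
- The *inner door* $D(r,i)$ has level $1\le r<R$ and index $1\le i\le K$. In slot $i$, it allows the token of $V_r$ at cost $\delta$ and the token of $U_{r+1}$ at cost $3\delta$. At cost $\kappa$, it allows the tokens of $U_{r+1}$ in slots $j<i$ and those of $V_r$ in slots $j>i$.
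- The *worker* $Q(r,i,p,\rho)$ has level $1\le r\le R$ and index $i$, where $p\in\{0,1\}$ and $\rho:N(i)\to\Sigma$. Call $\sigma$ *legal* for it if assigning $\sigma$ to $i$ and $\rho$ to $N(i)$ satisfies all constraints involving $i$. The worker allows:
  - for each legal $\sigma$, the token $(r,i,\sigma,1-p)$ at cost $2\delta$ and $(r,i,\sigma,p)$ at cost $3\delta$;
  - at cost $\kappa$, the tokens $(r,j,\sigma,p)$ with $j<i$ and $(r,j,\sigma,1-p)$ with $j>i$, provided $\sigma=\rho(j)$ whenever $j\in N(i)$.
- The *guard* $(r,i)$ has level $1\le r\le R$. It allows all tokens of stage $r$ outside slot $i$, at cost $\eta$.

A forbidden action costs $\Gamma$ against a guard and $\Lambda$ against any other column. The numbers $x$, $y$ and $\Lambda$ are polynomial in $K$ and independent of $m$.

**Positive instances have $\mathrm{OPT}\le m+1$.**

Split the threads into $K$ consecutive groups of size $g$. To *write* an assignment $z$ in stage $r$ and phase $p$ is to spend one round playing $(r,i,z_i,p)$ in each group $i$.

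Take a shortest path $u=z^0,\dots,z^\ell=v$, and repeat $v$ once if necessary so that $\ell\le h+1$ is even. For $r=1,\dots,R$, agent $A$ writes $z^0,\dots,z^\ell$ in stage $r$, using phase $k\bmod2$ for $z^k$. It then plays $a^*$ for one round.

In every resulting window, group $i$ contains only $a_0$, $a^*$ or tokens of slot $i$. This gives three facts.

(a) Every guard has loss at least $g\Gamma\ge m+1$.

(b) A worker or inner door has loss greater than $\kappa(m-g)=m$. Its loss is at most $m+3\delta g$ if it allows the whole window, and at least $m+\Lambda-\kappa\ge m+1$ otherwise.

(c) The entrance has loss at least $m+3\delta m$ if the window has no $a_0$. The exit has loss at least $m+1$ if the window has no $a^*$ and is not contained in $V_R$.

In the first round, the entrance has loss at most $m+3\delta m<m+1$, so $B$ plays it. That round costs $m+3\delta m$. In the last round, the exit has loss at most $m$, so $B$ plays it and the round is free.

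Consider a step of group $i$ in any other round. If the round replaces $V_r$ by $U_{r+1}$, call $D(r,i)$ the *intended* column. Otherwise the round stays in stage $r$ and writes some phase $p$. The intended column is then $Q(r,i,p,\rho)$, where $\rho$ records the current symbols of $N(i)$. Consecutive assignments are solutions differing in at most one variable, so both the old and the new symbol of slot $i$ are legal.

In either case, the intended column allows the whole window and charges $3\delta$ for $A$'s action. By (a)–(c), its only competitors are workers and inner doors that also allow the whole window. We show that it beats all of them.

Suppose first that group $i$ is partly rewritten. It then contains two stages or two phases, which excludes every index other than $i$. If it contains two stages, only $D(r,i)$ allows both. If it contains two phases, doors are excluded, and the other groups determine the parameters of the worker.

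Suppose next that the step is the first of its group. Every group is then constant, so each candidate has loss $m+\gamma\delta g$ with $\gamma\in\{1,2,3\}$.

- The value $\gamma=1$ requires a door $D(r',j)$, with groups below $j$ in $U_{r'+1}$ and the remaining groups in $V_{r'}$. This occurs exactly for an intended door.
- The value $\gamma=2$ requires a worker $Q(r',j,p',\rho')$, with groups below $j$ in phase $p'$ and the remaining groups in phase $1-p'$. The window determines all four parameters, and an intended worker has $\gamma=2$.

Thus $B$ always plays the intended column, and the total cost is at most
$$m+3\delta m\big(1+R(h+2)\big)\le m+1.$$

**Negative instances have $\mathrm{OPT}\ge(2-4\eta)m$.**

Suppose some leading sequence costs less. Since $\Phi_1\le\delta m\le\eta m$, Lemma 1 shows that $L_t(b_t)\le2m$ and $L_{t+1}(b_t)\le2m$ for every step $t$, and that $\sum_t(\mathrm{in}_t+\mathrm{out}_t)\le4m$. Put $f=2m/\Lambda$. Then:

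> (∗) In each of $W_t$ and $W_{t+1}$, the column $b_t$ forbids at most $2m/\Gamma\le\eta m$ entries. If $b_t$ is not a guard, it forbids at most $f$.

*Step 1: $B$ passes through every level.* By (∗), the columns $b_t$ and $b_{t+1}$ allow a common entry of $W_{t+1}$. Hence the level can rise only by one, and only immediately after a door. Agent $B$ starts at the entrance and ends at the exit, so it plays a door of every level.

Let $e_r$ be the first step at which $B$ plays a door of level $r$. Then $e_0<e_1<\dots<e_R$, and no level above $r$ occurs before $e_r$. For $r\ge1$, let $s_r-1$ be the last step before $e_r$ whose column has level below $r$. That column is a door of level $r-1$. During the interval $[s_r,e_r)$, agent $B$ plays only workers and guards of level $r$. In particular, these $R$ intervals are disjoint.

*Step 2: in some interval, most threads keep their slots.* Call step $t$ *dirty* if $\mathrm{in}_t+\mathrm{out}_t\ge\eta$. There are at most $4m/\eta=fR$ dirty steps. Fix $r$ such that $[s,e)=[s_r,e_r)$ contains at most $f$ of them. At any other step $t$ of this interval, $b_t$ is a worker, and both $a_{t-m}$ and $a_t$ are stage-$r$ tokens whose slot is the index of that worker.

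Call a thread *clean* if it has no dirty step in $[s,e)$, its entry in $W_s$ is allowed by $b_{s-1}$, and its entry in $W_e$ is allowed by $b_e$. By (∗), at most $3f$ threads are not clean. A clean thread starts in $V_{r-1}\cup U_r$, ends in $V_r\cup U_{r+1}$, and does not change its stage. It therefore starts in $U_r$, ends in $V_r$, and stays in one slot.

*Step 3: some slot has at most $qf$ clean threads.* Suppose not. For $s\le t\le e$, let $z_t(j)$ be the most frequent symbol in $W_t$ among the clean threads of slot $j$, with ties broken in a fixed order. More than $f$ of these threads carry that symbol. We have $z_s=u$ and $z_e=v$.

If $z_{t+1}\ne z_t$, then step $t$ belongs to a clean thread. Hence $b_t$ is a worker $Q(r,i,p,\rho)$, and only coordinate $i$ changes. By (∗), for each $j$ this worker allows some token with slot $j$ and symbol $z_{t+1}(j)$. Thus $z_{t+1}$ agrees with $\rho$ on $N(i)$, and $z_{t+1}(i)$ is legal. By induction every $z_t$ is a solution, so a sequence of moves leads from $u$ to $v$. This is a contradiction.

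*Step 4: the team pays twice.* Let $i$ be the slot from Step 3. The guard $(r,i)$ forbids at most $(q+3)f$ entries of $W_s$, so
$$\Phi_s\le\eta m+\Gamma(q+3)f=2\eta m.$$

Consider the first step at which $B$ does not play the entrance. It is no later than $s$, and by (∗) its window has at most $\eta m$ copies of $a_0$. Each other entry was played against the entrance at cost at least 1. The steps before $s$ therefore cost at least $(1-\eta)m$.

The column $b_{e_R-1}$ forbids $a^*$, so by (∗) the window $W_{e_R}$ has at most $\eta m$ copies of $a^*$. Since $b_{e_R}$ is the exit, $\Phi_{e_R}\ge(1-\eta)m$. By Lemma 1, steps $s,\dots,e_R-1$ cost at least $(1-3\eta)m$. The total is at least $(2-4\eta)m$, contrary to our assumption.

**Choosing the memory size.**

Choose $m=Kg$, polynomial in $K$, such that
$$2+\Lambda(xy)^cm^{1-\varepsilon}<\varepsilon m/2.$$
After dividing all costs by $\Lambda$, the assumed approximation returns a value below $(2-\varepsilon/2)m/\Lambda$ on positive instances, and at least that value on negative instances. Lemma 5 gives PSPACE-hardness.

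All payoffs are multiples of $\delta\eta/((K-1)\Lambda)$. When $h=2K$, the reciprocal of this number is a polynomially bounded integer, which gives the second claim. □

The exact complexity of the problem follows.

**Corollary 7.** *With $m$ in unary and ties broken by column index, deciding whether OPT is at most a given rational number is PSPACE-complete.*

*Proof.* The reduction above proves hardness. For membership, guess a leading sequence one step at a time, storing only the window and the accumulated cost, and reject once the threshold is exceeded. This uses polynomial space, and NPSPACE = PSPACE by Savitch's theorem. □

## 5. LEADING WITH A SMALLER ADDITIVE TERM

One might hope to remove the additive term of Theorem 4 by accepting a larger factor. We show that even an exponential factor does not suffice.

### 5.1 Games with Nearly Uniform Penalties

Both reductions in this section use layered games with exactly one door $D_r$ at each level, where $D_0$ allows $a_0$. Let $\eta<1/2$ be the reciprocal of an integer. Costs against a column of level $r$ have the following form.

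| Action | Cost |
|---|---|
| allowed | less than $\eta/m$ |
| forbidden, of stage above $r$ (above $r+1$ if the column is a door) | $1-\eta$ |
| any other forbidden action | $1$ |

A column that allows the whole window thus beats every column that does not. Also, all columns of level $r$ charge the same for an action outside stages $r$ and $r+1$. We call $a_t$ a *foul* if $b_t$ forbids it.

**Lemma 8.** *Suppose a leading sequence has $P\le m/2$ fouls, and let $1\le r\le R$. Then $B$ plays $D_r$. If it first does so at step $e$, then $D_r$ allows some entry of $W_e$, and every action of stage above $r$ played before $e$ is a foul.*

*Proof.* Round all allowed costs down to zero. Rounded losses are multiples of $\eta$, and each true loss exceeds its rounded loss by less than $\eta$. Hence $b_t$ also minimizes the rounded loss. Let $\tilde\Phi_t$ be this minimum. Since $\tilde\Phi_1=0$, Lemma 1 applied to the rounded costs bounds $\tilde\Phi_t$ by the cost of the fouls before $t$.

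Let $e$ be the first step at which $B$ plays $D_r$ or a column of level above $r$. Such a step exists, since $D_R$ is played. Every earlier action of stage above $r$ is a foul of cost $1-\eta$. If $W_e$ contains $k$ such actions, then $k\le P$ and $\tilde\Phi_e\le P-\eta k$.

If $b_e$ had level above $r$, it would charge 1 for each of the other $m-k$ entries. This would give $m\le P+(1-\eta)k<m$. Hence $b_e=D_r$. Finally, $D_r$ cannot forbid all of $W_e$, because $(1-\eta)m>P$. □

### 5.2 Dependence on the Memory Size

By Lemma 3, simply repeating a goal costs at most $m/2+1$. It is hard to distinguish games in which leading is almost free from games in which almost this entire amount must be paid.

**Theorem 9.** *For all constants $0<\varepsilon<1$ and $c\ge1$, computing a $(2^{(x+y+m)^c},\ m/2+1-\varepsilon)$-approximation is PSPACE-hard for payoffs in binary, even with a unique optimal joint action.*

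*Proof.* Take a reconfiguration instance, and let $m=K$ and $R=m+2$. Recall that $K$ is even. We define sets of pairs $(i,\sigma)$, called *tests*.

- For each variable $i$, the set $\{i\}\times\Sigma$ is a test.
- For each constraint and each assignment $\rho$ to its variables that violates it, the pairs $(i,\sigma)$ with $i$ in the constraint and $\sigma\ne\rho(i)$ form a test.

Number the tests $1,\dots,J$. For $1\le r\le R$, the actions of stage $r$ are the tokens $(r,i,\sigma)$. Let $U_r$ and $V_r$ be the sets of tokens that spell $u$ and $v$ in stage $r$, with $V_0=\{a_0\}$ and $U_{R+1}=\{a^*\}$.

A window is *$r$-full* if the pairs of its stage-$r$ tokens meet every test. Since $m=K$, this holds exactly when the window consists of stage-$r$ tokens, one per variable, that spell a solution.

For a small $\delta>0$, agent $B$ has the following columns.

- For $1\le r\le R$ and $1\le j\le J$, the *trap* $(r,j)$ has level $r$. It allows the stage-$r$ tokens outside test $j$, at cost $j\delta$.
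- For $1\le r\le R$, the *free column* of level $r$ allows all of stage $r$, at cost $(J+2)\delta$.
- For $0\le r\le R$, the door $D_r$ allows $V_r$ at cost $(J+1)\delta$ and $U_{r+1}$ at cost $(J+3)\delta$, except that $a^*$ costs 0 against $D_R$.

**Positive instances.** In each stage, $A$ writes the solutions on a shortest path from $u$ to $v$, one per round and in variable order. It finishes with a round of $a^*$.

While $U_{r+1}$ replaces $V_r$, the door $D_r$ is the unique best response. At all other steps, the window is $r$-full for the current stage $r$, so every trap forbids an entry. Agent $B$ then plays the free column unless the window spells $v$. In that case it plays $D_r$, which allows the rest of the round. There are no fouls, and
$$\mathrm{OPT}\le(J+3)\delta\,m(R+1)(h+1).$$

**Negative instances.** Suppose a leading sequence has at most $m/2$ fouls. Among the $m/2+1$ pairs of stages $(1,2),(3,4),\dots,(R-1,R)$, some pair $(r,r+1)$ contains no foul action. Let $e$ be the step given by Lemma 8. No action of stage $r+1$ is played before $e$, so $W_e$ contains a token of stage $r$.

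If the stage-$r$ tokens of $W_e$ missed test $j$, the trap $(r,j)$ would beat $D_r$. Hence $W_e$ is $r$-full. The free column allows this whole window, so $D_r$ must allow it too. Thus $W_e$ spells $v$.

We show by induction that every $r$-full window up to $W_e$ spells a solution reachable from $u$. The first window is not $r$-full. Let $t<e$, and suppose $W_{t+1}$ is $r$-full. If $W_t$ is also $r$-full, the two solutions differ in at most one variable, and the claim follows.

Otherwise, let $j$ be the first test missed by the stage-$r$ tokens of $W_t$. There are at least $K-1$ such tokens. The trap $(r,j)$ beats the other traps and the free column of its level: earlier traps forbid one of these tokens, and the remaining columns charge more for each of them. Moreover, $(r,j)$ forbids $a_t$, because $W_{t+1}$ meets test $j$. Since $a_t$ has stage $r$ and is not a foul, and $t<e$, we conclude that $b_t=D_{r-1}$ and $a_t\in U_r$.

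The loss of trap $(r,j)$ on $W_t$ is at most $1+(K-1)J\delta$. If $W_t$ contained a stage-$r$ token outside $U_r$, the loss of $D_{r-1}$ would be at least $1+(K-1)(J+1)\delta$, which is larger. Thus $W_{t+1}$ spells $u$, completing the induction.

It follows that $v$ is reachable from $u$, a contradiction. Every leading sequence therefore has at least $m/2+1$ fouls, and $\mathrm{OPT}\ge(1-\eta)(m/2+1)$.

**Choosing the parameters.** Let $\alpha=2^{(x+y+m)^c}$. The numbers $x,y,m$ do not depend on $\eta$ or $\delta$. Choose $\eta$ with $\eta(m/2+1)\le\varepsilon/2$. Then choose $\delta$, with polynomially many bits, so that $(J+3)\delta<\eta/m$ and the bound for positive instances is at most $\varepsilon/(4\alpha)$. The approximation returns at most $m/2+1-3\varepsilon/4$ on positive instances, and at least $m/2+1-\varepsilon/2$ on negative ones. □

### 5.3 Dependence on the Number of Actions

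To obtain a bound linear in $y$, we use only three columns per level.

**Theorem 10.** *For every constant $c\ge1$, computing a $(2^{(x+y+m)^c},\ \min\{x,y\}/3-1)$-approximation on games with $x,y\ge3$ is NP-hard for payoffs in binary, even with a unique optimal joint action.*

*Proof.* We reduce from Exact Cover, which is NP-complete [6]: given subsets $S_1,\dots,S_k$ of $\{0,\dots,n-1\}$, decide whether some of them partition it. Assume $n,k\ge2$, and add $S_0=\emptyset$. Let $R=n$, $m=2n$ and $\eta=1/(2R)$, and define
$$\xi_j=m\sum_{i\in S_j}(m^2+1)^i-\sum_{i=0}^{n-1}(m^2+1)^i.$$

Consider a list of $\ell$ of these sets, with $1\le\ell\le m$, that covers element $i$ exactly $n_i$ times. By uniqueness of expansions in base $m^2+1$, its $\xi$-values sum to zero exactly when $mn_i=\ell$ for all $i$. This means that $\ell=m$ and the list covers each element exactly once.

For $1\le r\le R$, the actions of stage $r$ are the pairs $(r,j)$ with $0\le j\le k$. Let $Z=1+2m\max_j|\xi_j|$. Agent $B$ has the following columns.

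- For $0\le r\le R$, the door $D_r$ allows stage $r$ at cost $Z\delta$ and stage $r+1$ at cost $(Z+1)\delta$, except that $a^*$ costs 0 against $D_R$.
- Each level $1\le r\le R$ has two *checkers*. They allow $(r,j)$ at costs $(Z+1+2m\xi_j)\delta$ and $(Z+1-2m\xi_j)\delta$, respectively.

We have $y=3R+1\le x$, so the permitted additive error is $R-2/3$.

Suppose there is an exact cover. Pad its nonempty sets with copies of $S_0$ to obtain a list of length $m$. Agent $A$ plays this list once in each stage, and then plays $a^*$ for a round. Only $D_r$ allows a window containing both stages $r$ and $r+1$. On the complete list in stage $r$, it has loss $mZ\delta$, while the checkers and $D_{r-1}$ have loss $m(Z+1)\delta$. There are no fouls, so $\mathrm{OPT}\le2Z\delta\,m(R+1)$.

Suppose there is no exact cover. We claim that every leading sequence has at least $R=m/2$ fouls. We may assume that it has at most $m/2$, so that Lemma 8 applies.

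Let $e$ be the first step at which $D_r$ is played, where $1\le r\le R$. If $W_e$ had no action of stage $r+1$, it would have $\ell\ge1$ actions of stage $r$, whose $\xi$-values sum to a nonzero integer $\Xi$. The loss of one checker minus that of $D_r$ would be $(\ell-2m|\Xi|)\delta<0$, which is impossible. So $W_e$ contains an action of stage $r+1$, and by Lemma 8 it was a foul. These $R$ fouls have different stages. This proves the claim, and gives $\mathrm{OPT}\ge(1-\eta)R=R-1/2$.

Let $\alpha=2^{(x+y+m)^c}$. Choose $\delta$, with polynomially many bits, so that $2Z\delta<\eta/m$ and $2Z\delta\,m(R+1)\le1/(12\alpha)$. The approximation then returns a value below $R-1/2$ exactly when there is an exact cover. □

## 6. RELATED WORK

Stone et al. [8] posed the general challenge of ad hoc teamwork. The leading problem is due to Stone, Kaminka and Rosenschein [10]. The closest earlier result is the NP-hardness theorem of Agmon and Stone [1]; see also the journal treatment in [9]. Their reduction from Hamiltonian Path encodes positions in $A$'s actions, and uses trap actions of $B$ to punish invalid encodings. We borrow both ideas. To our knowledge, no earlier work gives a polynomial time approximation ratio or an approximation threshold for this problem.

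Ahmadi, Blum, Chakarov and Dutz [2] studied finite-horizon payoff maximization against count-based learners in general-sum games. For learners with limited memory, they obtain half of the optimal payoff in time exponential in the number of the optimizer's actions. They also prove NP-hardness of approximation against a best response learner with unlimited memory in zero-sum games. Our objective is the cost of reaching the optimum under joint payoffs, and our algorithm is polynomial in all parameters.

Assos, Dagan and Daskalakis [3] proved hardness of optimizing against fictitious play. Assos, Dagan and Rajaraman [4], and Su and Vlatakis-Gkaragkounis [11], proved additive inapproximability against no-regret learners. These reductions give the two players different payoffs. In a team, a single matrix must determine both the teammate's behavior and the cost of influencing it. Lemmas 2 and 3 exploit this restriction.

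Lemma 1 is a sliding-window form of the standard comparison of consecutive leaders, used by Monderer and Shapley [7] for identical-interest games and by Kalai and Vempala [5] in online learning. Our source of PSPACE-hardness is due to Wrochna [13], who also encodes a word by one token per position in his reduction to independent set reconfiguration.

## 7. CONCLUSIONS AND FUTURE WORK

We studied the cost of leading one best response teammate whose memory initially holds a single repeated action. With payoffs in $[0,1]$, one shortest path computation gives cost at most $2\,\mathrm{OPT}+\min\{x,y\}$, and repeating a goal gives cost at most $m/2+1$. Lowering the factor 2 or the bound $m/2+1$ by any positive constant is PSPACE-hard. Lowering the additive term to $\min\{x,y\}/3-1$ is NP-hard.

Several questions remain. The best coefficient of $\min\{x,y\}$ lies between $1/3$ and 1, assuming P ≠ NP. Our hard instances give the teammate many actions, and a better factor may be possible when $y$ is small. It would also be useful to have similar guarantees for teammates that randomize or that discount older observations.
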